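# A One-Sample Proof of the Learnability of Superset Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Superset Label Learning (SLL), each training instance comes with a set of candidate labels, one of which is correct. Liu and Dietterich (2014) bounded the sample complexity of empirical risk minimization for realizable problems with ambiguity degree below one. Their proof uses a second sample, a Chernoff bound, and an average over swaps between the two samples. This paper replaces all three by one conditioning step and the binomial theorem. The proof is self-contained and gives the theorem with its original constants and two fewer terms in the sample size. It also yields their sample complexity bounds under the tied error condition, for independent and for bagged instances.

## 1. Introduction

A learner that sees only sets of candidate labels cannot count its own mistakes. It can count the predictions that fall outside the candidate set, called *superset errors*, and an Empirical Risk Minimizing (ERM) learner makes this count as small as possible. The main theorem of Liu and Dietterich (2014), their Theorem 3.1, says how many instances suffice for such a learner to classify accurately.

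The difficulty is that there may be infinitely many bad hypotheses, so a union bound over them fails. The standard remedy is double sampling. One draws a second sample, shows that a bad hypothesis is likely to err often on it, and then studies random exchanges of instances between the samples.

The proof below uses the training sample alone. Suppose that each bad hypothesis makes a superset error with probability at least $p$. Let $q$ be the probability that some bad hypothesis makes none on $n$ instances. We show that any set $T$ of indices is the exact error set of some bad hypothesis with probability at least $p^{|T|}q$. The expected number of error sets is therefore at least $(1+p)^nq$. There are only polynomially many error sets, so $q$ is exponentially small.

Section 3.1 gives the complete proof. Sections 3.2 and 4 apply it to the other two sample complexity bounds of Liu and Dietterich.

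## 2. Related Work

The ambiguity degree, and its use in comparing superset error with classification error, are due to Cour, Sapp, and Taskar (2011). Liu and Dietterich (2014) proved their theorem by adapting the double sampling method of Vapnik and Chervonenkis (1971). Among later analyses of weak supervision, Yuan et al. (2023) follow that proof, and Wang, Tsamoura, and Roth (2023) reduce their problem to a VC bound.

The shortest earlier route we know combines the comparison of Cour et al. with the $\epsilon$-net bound of Haussler and Welzl (1987) and Blumer et al. (1989). This moves the double sampling into the cited result. Catoni (2004) proves VC bounds without symmetrization but keeps a second sample. Csikós and Mustafa (2020) present a folklore argument for finite set systems that needs no second sample. It uses Chernoff bounds and an induction over nested subsamples, and its constants are too large to give the theorem considered here.

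To the best of our knowledge, Lemma 3.2 and its use in place of double sampling are new. Its ingredients have precedents. Fixing a hypothesis from one part of a sample and testing it on the rest is the basic step in compression bounds (Floyd & Warmuth, 1995). Comparing two estimates of the expected number of configurations in a random sample is familiar from Clarkson and Shor (1989).

Lemma 3.3 is not new. It is a form of the multiclass Sauer lemma (Sauer, 1972; Natarajan, 1989; Haussler & Long, 1995), and we include the usual induction for completeness.

## 3. Superset Label Learning with Independent Instances (SLL-I)

We use the setting of Liu and Dietterich (2014). The labels are $\mathcal Y=\{1,\dots,L\}$, with $L\ge2$. A distribution $\mathcal D$ generates triples $(x,y,s)$, where $x\in\mathcal X$ and, with probability one, $y\in s\subseteq\mathcal Y$. The training sample $\mathbf z$ consists of $n$ independent triples $(x_i,y_i,s_i)$, indexed by $[n]=\{1,\dots,n\}$. The learner does not see the $y_i$.

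Let $\mathcal H$ be a space of hypotheses $h:\mathcal X\to\mathcal Y$. The classification error and the superset error of $h$ are

$$Err_{\mathcal D}(h)=\Pr(h(x)\ne y),\qquad Err^s_{\mathcal D}(h)=\Pr(h(x)\notin s).$$

The *error set* of $h$ on $\mathbf z$ is $\{i\in[n]:h(x_i)\notin s_i\}$. An ERM learner returns any hypothesis $\mathcal A(\mathbf z)\in\mathcal H$ whose error set has minimum size. The problem is assumed realizable: some member of $\mathcal H$ has classification error zero. Hence the error set of $\mathcal A(\mathbf z)$ is almost surely empty.

A nonempty class of $\mathcal Y$-valued functions *shatters* a subset $I$ of its domain if there are two-element sets $P_i\subseteq\mathcal Y$, $i\in I$, such that every element of $\prod_{i\in I}P_i$ is the restriction of a function in the class. The *Natarajan dimension* is the largest size of a shattered set. We write $d$ for the Natarajan dimension of $\mathcal H$ and assume it is finite.

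Throughout, $\epsilon,\delta\in(0,1]$, logarithms are natural, and $0\log0=0$. As in the original proof, the events considered are taken to be measurable. This is automatic for a countable space of measurable hypotheses. In general some such assumption is needed even for ordinary binary classification (Blumer et al., 1989).

### 3.1. Small ambiguity degree condition

The *ambiguity degree* $\gamma$ is the supremum of $\Pr(\ell\in s\mid x,y)$ over the pairs $(x,y)$ that can occur and the labels $\ell\ne y$. Given $(x,y)$ with $h(x)\neq y$, the label $h(x)$ lies outside $s$ with probability at least $1-\gamma$. Averaging over $(x,y)$ gives the inequality of Cour et al. (2011),

$$Err^s_{\mathcal D}(h)\ \ge\ (1-\gamma)\,Err_{\mathcal D}(h).\tag{1}$$

**Theorem 3.1** (Liu & Dietterich, 2014) *Let $0\le\gamma<1$ and $\theta=\log\frac{2}{1+\gamma}$. If $n$ exceeds*

$$n_0=\frac{4}{\theta\epsilon}\left(d\left(\log(4d)+2\log L+\log\frac1{\theta\epsilon}\right)+\log\frac1\delta+1\right),$$

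*then $Err_{\mathcal D}(\mathcal A(\mathbf z))<\epsilon$ with probability at least $1-\delta$.*

We prove the conclusion under the weaker requirement

$$n\ \ge\ \frac{4}{\theta\epsilon}\left(d\log\frac{L^2}{\theta\epsilon}+\log\frac1\delta\right),\tag{2}$$

whose right side is $n_0$ with the terms $d\log(4d)$ and $1$ deleted.

Call $h\in\mathcal H$ *bad* if $Err_{\mathcal D}(h)\ge\epsilon$. For $T\subseteq[n]$, let $R_T$ be the event that some bad hypothesis has error set exactly $T$. It suffices to show that $\Pr(R_\emptyset)\le\delta$. Let $N$ be the number of distinct error sets of bad hypotheses, which is the number of events $R_T$ that occur. Our first lemma bounds $E[N]$ from below, and the second will bound $N$ from above.

**Lemma 3.2** *Let $0<p\le1$. If $Err^s_{\mathcal D}(h)\ge p$ for every bad $h$, then*

$$E[N]\ \ge\ (1+p)^n\Pr(R_\emptyset).$$

**Proof** Fix $T\subseteq[n]$ and condition on the instances outside $T$. If every bad hypothesis makes a superset error on one of these instances, then $R_\emptyset$ has conditional probability zero. Otherwise, fix a bad $h$ that makes none. The instances in $T$ are still independent draws from $\mathcal D$. So with probability at least $p^{|T|}$, this $h$ makes a superset error on all of them, and its error set is then exactly $T$.

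In both cases the conditional probability of $R_T$ is at least $p^{|T|}$ times that of $R_\emptyset$. Averaging gives $\Pr(R_T)\ge p^{|T|}\Pr(R_\emptyset)$, and therefore

$$E[N]=\sum_{T\subseteq[n]}\Pr(R_T)\ \ge\ \sum_{T\subseteq[n]}p^{|T|}\Pr(R_\emptyset)=(1+p)^n\Pr(R_\emptyset).\qquad∎$$

**Lemma 3.3** *Let $K=\binom L2$ and $0<t\le1$. If a nonempty set $F\subseteq\mathcal Y^n$ has Natarajan dimension at most $d$, then*

$$|F|\ \le\ t^{-d}(1+Kt)^n.$$

**Proof** We use induction on $n$, for all $d\geq0$ at once. For $n=0$ we have $|F|=1\le t^{-d}$.

For $n\ge1$, let $F'$ be the projection of $F$ onto the first $n-1$ coordinates. For labels $a<b$, let $F_{ab}=\{v:(v,a)\in F,\ (v,b)\in F\}$. A vector in $F'$ with $k$ extensions in $F$ belongs to $\binom k2\ge k-1$ of the sets $F_{ab}$. Thus $|F|\le|F'|+\sum_{a<b}|F_{ab}|$.

The dimension of $F'$ is at most $d$. If $F_{ab}$ shatters $I$, then $F$ shatters $I\cup\{n\}$, so each nonempty $F_{ab}$ has dimension at most $d-1$. (When $d=0$, they are all empty.) By induction,

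$$|F|\le\left(t^{-d}+Kt^{-(d-1)}\right)(1+Kt)^{n-1}=t^{-d}(1+Kt)^n.\qquad∎$$

**Proof of Theorem 3.1.** Put $p=\theta\epsilon$. Since $0<\theta\le\frac2{1+\gamma}-1\le1-\gamma$, inequality (1) shows that Lemma 3.2 applies.

On a given sample, the error set of $h$ is determined by the vector $(h(x_1),\dots,h(x_n))$. The set of these vectors has Natarajan dimension at most $d$, because shattered indices correspond to distinct points shattered by $\mathcal H$. Lemma 3.3 with $t=p/L^2$ therefore gives $N\le(L^2/p)^d(1+p/2)^n$. By Lemma 3.2,

$$\Pr(R_\emptyset)\ \le\ \left(\frac{L^2}{p}\right)^{d}\left(\frac{1+p/2}{1+p}\right)^{n}\ \le\ \left(\frac{L^2}{p}\right)^{d}e^{-pn/4},\tag{3}$$

where we used $\frac{1+p/2}{1+p}=1-\frac{p}{2+2p}\le1-\frac p4$. Under (2), the right side of (3) is at most $\delta$. ∎

**Remark** The original proof quotes Natarajan's bound of $(nL^2)^d$ on the number of label vectors on $n$ points. With the same citation, Lemma 3.3 can be omitted. We have $1+p\ge e^{p/2}$ for $p\le1$. For $d\ge1$, the inequality $u\le e^u$ at $u=pn/(4d)$ gives $n^d\le(4d/p)^de^{pn/4}$. So for $n>n_0$, Lemma 3.2 gives

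$$\Pr(R_\emptyset)\le(nL^2)^de^{-pn/2}\le(4dL^2/p)^de^{-pn/4}\le\delta .$$

Thus Lemma 3.2 alone replaces both lemmas of the original proof.

### 3.2. The tied error condition

Liu and Dietterich also consider the *tied error condition*: for some $\eta\in(0,1]$, every $h\in\mathcal H$ satisfies $Err^s_{\mathcal D}(h)\ge\eta\,Err_{\mathcal D}(h)$. They handle it by a separate reduction to binary classification. Here the same proof covers it.

**Theorem 3.4** *Under the tied error condition, $Err_{\mathcal D}(\mathcal A(\mathbf z))<\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ \ge\ \frac4{\eta\epsilon}\left(d\log\frac{L^2}{\eta\epsilon}+\log\frac1\delta\right).$$

**Proof** Lemma 3.2 applies with $p=\eta\epsilon$, so (3) holds for this $p$. ∎

## 4. Superset Label Learning with Bagged Training Data (SLL-B)

Now let the sample consist of $m$ independent, identically distributed bags. Each bag has $r$ instances, which may depend on one another, and one label set containing all their true labels. The classification error of $h$ is the expected fraction of a bag that it misclassifies. Its superset error is the expected fraction on which it predicts outside the label set.

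We again assume realizability, and ERM again minimizes the number of superset errors. The tied error condition now says that for some $\lambda\in(0,1]$, the superset error of every hypothesis is at least $\lambda$ times its classification error.

**Theorem 4.1** *Under this condition, an ERM learner has classification error less than $\epsilon$ with probability at least $1-\delta$ whenever*

$$m\ \ge\ \frac4{\lambda\epsilon}\left(d\log\frac{2rL^2}{\lambda\epsilon}+\log\frac1\delta\right).$$

**Proof** Let the error set of $h$ consist of the indices of the bags in which it makes at least one superset error. A bad hypothesis does so in a random bag with probability at least $p=\lambda\epsilon$. Hence Lemma 3.2 holds, with the same proof, for $m$ bags in place of $n$ instances.

Applying Lemma 3.3 to all $rm$ instances with $t=p/(2rL^2)$ gives $N\le(2rL^2/p)^de^{pm/4}$. Since $1+p\ge e^{p/2}$,

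$$\Pr(R_\emptyset)\le(2rL^2/p)^de^{-pm/4}\le\delta.\qquad∎$$

**Remark** For $d\ge1$, Theorem 4.2 of Liu and Dietterich requires a sample size greater than

$$\frac4p\left(4d\log(drL^2)\log\frac{12}p+\log\frac2\delta\right)$$

with $p=\lambda\epsilon$. Their Theorem 3.5 has the same form with $r=1$ and $p=\eta\epsilon$. Since $\log(rL^2)>1$, we have $\log(2rL^2/p)\le\log(rL^2)\log(2e/p)$. Theorems 3.4 and 4.1 above therefore imply both results.

## 5. Conclusion and Future Work

All three sample complexity bounds of Liu and Dietterich follow from the inequality $\Pr(R_\emptyset)\le E[N]/(1+p)^n$ and the classical count of label vectors. The argument needs no second sample, symmetrization, or concentration inequality.

Lemma 3.2 uses nothing specific to superset labels. With Sauer's lemma it also proves the $\epsilon$-net theorem and the sample complexity bound for consistent binary learners. A natural next question is whether the agnostic case has an equally short treatment.
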